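# Efficient Interactive Inference of Join Queries: A Quadratic Bound That Is Tight under Partite Planted Clique

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In interactive join inference, a user labels tuples of a Cartesian product until her equijoin is identified. Bonifati, Ciucanu and Staworko observed that an optimal strategy exists but that its obvious implementation takes exponential time. We ask how many more questions a polynomial-time strategy needs. Let OPT be the optimal worst-case number of questions on an instance of size $N$. We give a deterministic polynomial-time strategy that asks $O(\mathrm{OPT}^2\log N)$ questions. Our main result is that the exponent 2 is best possible, provided that partite planted clique cannot be solved in time $n^{o(\log n)}$. Under this hypothesis, no polynomial-time strategy, even a randomized one, achieves $\mathrm{OPT}^{2-\varepsilon}(\log N)^C$ for any constants $\varepsilon>0$ and $C$. In particular, none is always within a polylogarithmic factor of optimal.

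## 1. INTRODUCTION

A user who cannot write a join can usually still tell whether two rows belong together. Bonifati, Ciucanu and Staworko [3] based a model of query specification on this observation. The system shows tuples of a Cartesian product, the user labels them, and the process ends when the result of her join is determined.

Consider a user who matches customers with stores by country, region, city or street. If agreement on each attribute implies agreement on the coarser ones, the possible results form a chain and binary search finds the right one. If the attributes vary independently, each equality needs its own question. The natural benchmark is therefore the best strategy *for the instance at hand*.

The aim stated in [3] is to ask few questions while remaining computationally efficient. That paper notes that the minimax strategy is optimal but too expensive, and it proposes heuristics without guarantees. There was reason to hope for a nearly optimal efficient strategy. Equijoins are conjunctions, consistency and informativeness can be tested in polynomial time, and all possible questions can be listed.

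We show that, under a planted clique hypothesis, this hope fails, and we determine by how much. Our *main contributions* are the following.

- We give a deterministic polynomial-time strategy that asks $O(\mathrm{OPT}^2\log N)$ questions. For a goal with $r\ge1$ equalities it asks $O(\mathrm{OPT}\cdot r\log N)$. This result is unconditional.
- Assuming that partite planted clique has no $n^{o(\log n)}$-time algorithm, we prove that no randomized polynomial-time strategy achieves $\mathrm{OPT}^{2-\varepsilon}(\log N)^C$ or $\mathrm{OPT}\cdot r^{1-\varepsilon}(\log N)^C$.

The lower bound concerns the questions that a strategy actually asks. Hardness of computing OPT would not imply it, since a strategy can be nearly optimal without knowing OPT.

Section 2 fixes the model and the hypothesis, and Section 3 gives the efficient strategy. Section 4 constructs the hard instances. Section 5 shows that their optimum is small, and Section 6 shows that efficient strategies need almost its square. Section 7 concludes.

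### Related work

The model comes from [3] and was developed further in [4]. The closest guarantee is due to Bshouty et al. [6], who learn disjunctions of predicates from a set $\mathcal F$ with $|\mathcal F|\cdot\mathrm{OPT}$ membership queries. For joins, $|\mathcal F|$ is the number of attribute pairs. Lemma 2.1 is their lower bound in different notation.

Hegedüs [8] combines halving with small specifying sets. This gives a quadratic bound for arbitrary classes, but it needs majority votes over all candidates, of which there may be exponentially many here. Section 3 follows the same scheme with Littlestone's Winnow [10] in place of halving.

When the candidates are listed explicitly, the known hardness of approximation is logarithmic [9]. Angluin and Kharitonov [2] prove cryptographic lower bounds for learning rich classes over exponentially large domains. Our setting has conjunctions only, and an explicit domain.

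Partite planted clique was studied as a hardness assumption by Brennan and Bresler [5]. The time bound $n^{o(\log n)}$ follows Manurangsi, Rubinstein and Schramm [11], who also use tuples of vertices to obtain graphs without small dense subgraphs. Hiding data in the edges among planted vertices appears in Abram et al. [1]. Our tree of keys is modeled on that of Goldreich, Goldwasser and Micali [7].

## 2. PRELIMINARIES

An instance consists of two relations $R$ and $P$. Let $D=R\times P$ and $\Omega=attrs(R)\times attrs(P)$. We call the elements of $\Omega$ *equalities* and measure the instance by $N=|D|\cdot|\Omega|\ge2$. A predicate is a set $\theta\subseteq\Omega$.

**We identify each tuple of $D$ with the set of equalities that it violates.** A tuple $t$ is thus *positive* for the goal $\theta$ if $t\cap\theta=\varnothing$, and *negative* otherwise.

Every set system arises in this way. Give $R$ one attribute per element and one row per set, with 0 on the set and 1 elsewhere. Give $P$ a single attribute and the single row 1.

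A *strategy* reads the instance, asks for labels of tuples, and returns a predicate. It succeeds if this predicate is *equivalent* to the goal, that is, selects the same tuples. OPT is the least number of questions with which a deterministic strategy succeeds for every goal. A strategy is *efficient* if it runs in time polynomial in $N$.

The *traces* on $S\subseteq\Omega$ are the sets $t\cap S$ for $t\in D$. A family of tuples is *irredundant* if each member has a *private* equality, which lies in no other member.

**Lemma 2.1** *Every $S\subseteq\Omega$ has at most $\mathrm{OPT}$ minimal nonempty traces. Every irredundant family has at most $\mathrm{OPT}$ members.*

*Proof.* Let $M$ be a minimal nonempty trace on $S$. The goals $S$ and $S\setminus M$ differ exactly on the tuples with trace $M$. On goal $S$, a strategy must therefore ask one such tuple for each $M$. For the second claim, let $S$ contain one private equality of each member. □

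Consider graphs with $k$ known parts of $n$ vertices each. In the *null* distribution, edges between different parts are independent fair coins. In the *planted* distribution, we also choose a uniform vertex in each part and make these vertices a clique.

**Hypothesis 2.2** *For some constant $\delta>0$, no randomized $n^{o(\log n)}$-time algorithm distinguishes the two distributions for $k=\lceil n^\delta\rceil$, with error at most $1/3$ for all large $n$.*

This is the partite form [5] of the Strongish Planted Clique Hypothesis [11]. We use it only in Section 6.

## 3. A QUADRATIC STRATEGY

The strategy keeps a weight for every equality. A tuple is *light* if its equalities have total weight less than 1.

**Algorithm 1** Weighted strategy. All weights start at $1/|\Omega|$. Repeat:

1. Let $U$ be the union of the light tuples. Ask an irredundant family of light tuples with union $U$.
2. For each minimal nonempty trace on $\Omega\setminus U$, ask one tuple with that trace.
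3. If a tuple from step 1 is negative, double the weights in one such tuple.
4. Otherwise, if a tuple from step 2 is positive, set the weights in one such tuple to zero.
5. Otherwise, return $\Omega\setminus U$.

**Theorem 3.1** *Algorithm 1 is efficient and always succeeds. If the goal is equivalent to a predicate with $r$ equalities, it asks at most $4\,\mathrm{OPT}\cdot(r\log_2(2|\Omega|)+1)$ questions. One can always take $r\le\mathrm{OPT}$.*

*Proof.* Let $\theta$ be that predicate. At step 5, $U$ misses $\theta$, so all tuples inside $U$ are positive. Every other tuple contains a minimal nonempty trace on $\Omega\setminus U$, and this trace meets $\theta$. The output is therefore correct.

Weights of elements of $\theta$ are never set to zero. Step 3 doubles one of them that is less than 1, so it occurs at most $r\log_2(2|\Omega|)$ times. The total weight starts at 1. Step 3 adds less than 1 to it, and step 4 removes at least 1. Hence there are at most $2r\log_2(2|\Omega|)+2$ rounds. Each takes polynomial time and asks at most $2\,\mathrm{OPT}$ questions by Lemma 2.1.

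Finally, take $\theta$ inclusion-minimal among the equivalent predicates. Every singleton in $\theta$ is then a trace on $\theta$, so $|\theta|\le\mathrm{OPT}$. □

## 4. HARD INSTANCES

Our hard goal encodes $s$ secret keys. A useful question about one key must include *locks* that fit earlier keys, and it has only about a $1/s$ chance of revealing anything. An efficient strategy will therefore spend about $s^2$ questions.

The difficulty is that OPT refers to all goals, including those that mix many false keys and jam the locks. We arrange that false keys give themselves away: they let a strategy isolate single equalities of the goal, which carry information about keys higher in a tree. The true keys escape this because they are planted cliques. A strategy with unlimited time can know them in advance.

### 4.1 Parameters

Fix an integer $c\ge1$ and let $n=2^\ell$. Asymptotic notation refers to $\ell\to\infty$ with $c$ fixed, and we assume that $\ell$ is large. Take the complete $\ell$-ary tree of height $c$, with leaves at height 0. Number its nodes $1,\dots,s$ in post-order, so that $\ell^c\le s\le2\ell^c$. Set

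$$m=\ell^4,\qquad \rho=\frac1{sm},\qquad \Delta=sm\ell^3,\qquad \sigma=\lceil\log_2\ell\rceil,\qquad\kappa=2^{-\sigma^2}.$$

For heights $0\le h\le c$, define

$$w_0=\lceil\sqrt\ell\,\rceil,\quad w_h=\lceil\sqrt{\ell w_{h-1}}\,\rceil,\qquad \varphi_h=\sigma^{-2h-2},\qquad \mu_c=\sigma^{2c+2},\quad\mu_h=\mu_{h+1}^{2^c+1}.$$

Finally, let $q=\mu_0^3$ and $b=q/\rho$. Then $\sqrt\ell\le w_h=o(\ell)$, $q=\ell^{o(1)}$ and $\varphi_hq\ge\sigma^2\mu_0$. For $h<h'$ we have

$$\sigma\varphi_{h'}\le\varphi_h/\sigma,\qquad \mu_{h'}^{2^c}\le\varphi_h\mu_h.\tag{1}$$

### 4.2 Keys and equalities

A node $B$ of height $h$ has $m$ *coordinates* $(B,i)$, $i\in\mathbb Z_m$. Each coordinate consists of $w_h$ parts of $n$ vertices. A *value* of a coordinate picks one vertex in each of its parts, so it is a string of $w_h\ell$ bits.

Choose independent uniform values $x^B_i$. They form the *key* $x^B$. The graph $G_B$ joins vertices in different coordinates of $B$ independently with probability $1/2$, except that it always joins two key vertices in different coordinates.

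We mask $G_B$ to obtain a graph $H_B$; for leaves, $H_B=G_B$. Let $B'$ be the $j$-th child of $B$, $1\le j\le\ell$. Assign the bit positions of a value of $(B',i)$ to distinct pairs of parts, one in $(B,i)$ and one in $(B,i+j)$. There are enough pairs because $w_h^2\ge w_{h-1}\ell$. Complement all edges between a pair of parts if the corresponding bit of $x^{B'}_i$ is 0. Different pairs $(i,j)$ use different pairs of coordinates.

Any values of $(B,i)$ and $(B,i+j)$ now *decode* to a value of $(B',i)$, by reading their adjacencies in $H_B$. Key values decode to key values. We say that $(B',i)$ *depends* on these two coordinates, and we close this relation reflexively and transitively. A coordinate depends on at most $2^c$ coordinates of each ancestor, and it has at most $2^c$ dependents in each descendant.

An *atom* is a triple $(B,i,a)$, where $a$ is a value of $(B,i)$. Order the atoms by node, and in a fixed way within each node. For a set $Y$ of atoms, $Y^{\le\beta}$ is its part up to the atom $\beta$, and $Y^{\le B}$ is its part in nodes up to $B$.

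Two coordinates of a node are *far* if their cyclic distance exceeds $\ell$. Edges between far coordinates are not masked. For $\alpha=(B,i,a)$ and $u$ far from $i$, let $\Gamma_u(\alpha)$ be the set of atoms at $(B,u)$ whose vertices are all adjacent to all vertices of $a$.

An *equality* $e\in\Omega$ consists of a leaf coordinate and arbitrary values for the root coordinates on which it depends. By decoding, $e$ gives a value to every coordinate on which the leaf coordinate depends. These are the *atoms of $e$*. Write $\langle Y\rangle$ for the set of equalities with an atom in $Y$, and fix an order on $\Omega$.

The hard goal $\theta^*$ contains, for each leaf coordinate, the equality that uses the root's key values. Its atoms are exactly the key atoms, and $|\theta^*|\le sm$.

### 4.3 Tuples

A *sparse set* contains each atom independently with probability $\rho$. All random choices below are independent.

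**Locks.** A node $B$ of height $h$ has $\lceil\exp(10\varphi_hq)\rceil$ locks. Each lock *uses* a random sequence of $q$ distinct coordinates of $B$, the first of which is its *guard*. Its *dense part* contains each atom at the guard with probability $1-\kappa$, and each atom at the other used coordinates with probability $1/\mu_h$. The lock is the union of its dense part and $Z^{\le B}$, for a fresh sparse set $Z$.

**Probes.** The sparse set of each lock is a probe. In addition, each atom $\alpha$ has as *seeds* the set $\{\alpha\}$ and all sets $\Gamma_u(\alpha)$. Each seed gives $\lceil\exp(3q)\rceil$ probes, each the union of the seed and a fresh sparse set.

**Passes.** Let $\mathcal M(B)$ be the set of nodes among $1,\dots,B$ that have no proper ancestor among them. It has at most $c\ell$ members. A *pass of $B$* is the union of one lock from each node of $\mathcal M(B)$. The only pass of 0 is $\varnothing$. Taken in node order, the initial locks of a pass form a pass. Also $\mathcal M(B)\setminus\{B\}\subseteq\mathcal M(B-1)$.

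For every $0\le B\le s$ and every pass $K$ of $B$, the instance contains the following tuples:

1. $\langle K\rangle$;
2. $\langle K\cup Y^{\le\beta}\rangle$, for every probe $Y$ and every atom $\beta$ in a node up to $B+1$;
3. $\langle K\cup Y^{\le B+1}\rangle\cup F$, for every atom $\alpha$ of node $B+1$, every probe $Y$ with a seed $\Gamma_u(\alpha)$, and every initial segment $F$ of $\langle\alpha\rangle$.

The instance can be built from the graphs $H_B$ alone in time $2^{o(\ell^2)}=n^{o(\log n)}$. In particular, there are $2^{o(\ell^2)}$ atoms and sparse sets, and $\log N\le\ell^2$.

If $\alpha$ is a key atom, then so is some member of $\Gamma_u(\alpha)$. If it is not, then $\langle\alpha\rangle$ misses $\theta^*$. Therefore:

> (∗) A tuple is negative for $\theta^*$ exactly when its pass or its probe prefix contains a key atom.

### 4.4 Properties of the construction

**Lemma 4.1** *With probability $1-o(1)$ the following hold, where $B$ is any node and $h$ is its height.*

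*(a) Exclude at most $\varphi_hm$ coordinates of $B$, list at most $\varphi_h\mu_h$ atoms at each other coordinate, and take a set $W$ of at most $\varphi_hb$ atoms. Some lock of $B$ uses no excluded coordinate, has a dense part missing the lists, and has a sparse set missing $W$.*

*(b) For every seed and every set $W$ of at most $b$ atoms, some probe with that seed has a sparse set missing $W$.*

*(c) Let $W$ be a set of atoms in nodes up to $B$. Suppose that $|W|\ge\sigma\varphi_hb$, or that $W$ has $\mu_h$ atoms at each of at least $\sigma\varphi_hm$ coordinates of $B$. Then fewer than $\Delta$ locks of $B$ miss $W$. Moreover, any $b$ atoms are missed by the sparse sets of fewer than $\Delta$ locks in the whole tree.*

*(d) No set of $\Delta$ atoms is missed by $\Delta$ sparse sets.*

*(e) Every probe contains at most a $3\rho$ fraction of the atoms at each coordinate. Every lock omits at most a $2\kappa$ fraction of the atoms at its guard.*

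*Proof.* In (c) it suffices to consider minimal sets $W$. Then (a)–(c) concern $2^{O((b+m\mu_0)\ell^2)}=2^{o(\Delta)}$ configurations. We show that each fails with probability at most $2^{-\Delta}$.

In (a), one lock is suitable with probability at least
$$(1-2\varphi_h)^q\,(1-1/\mu_h)^{\varphi_h\mu_hq}\,\kappa^{\mu_0}\,(1-\rho)^{\varphi_hb}\ \ge\ \exp(-9\varphi_hq).$$
All locks fail with probability at most $\exp(-\exp(\varphi_hq))\le2^{-\Delta}$. In (b), one probe is suitable with probability at least $\exp(-2q)$, and the same argument applies.

In (c), one lock misses $W$ with probability at most $\exp(-\sigma\varphi_hq/2)$. In the first case this follows from its sparse set. In the second, each of the given coordinates that it uses contributes a factor of at most $1/2$. Maclaurin's inequality bounds the average over $q$-subsets by $(1-\sigma\varphi_h/2)^q$. For the last claim, the probability is at most $\exp(-q)$. In all cases the expected number of such locks is at most $1/2$. By independence, there are $\Delta$ of them with probability at most $2^{-\Delta}$.

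Property (d) fails with probability at most $2^{o(\ell^2)\Delta}\exp(-\rho\Delta^2)=o(1)$, since $\rho\Delta=\ell^3$.

For (e), Chernoff bounds give the claim on guards and bound the fraction in every sparse set by $2\rho$. They also show that no vertex has more than $2n/3$ neighbors in a part. So $\Gamma_u(\alpha)$ takes a fraction of at most $(2/3)^{w_h}\le\rho$. □

Given a set $X$ of atoms, call $\alpha\in X$ *stuck* if every $\Gamma_u(\alpha)$ meets $X$, and *loose* otherwise. The next lemma says that small sets have essentially no way of being stuck other than the key.

**Lemma 4.2** *With probability $1-o(1)$ the following holds for every node and every set $X$ of at most $b$ of its atoms. Fewer than $\ell^3$ coordinates carry both a stuck non-key atom and at most $\mu_0$ loose atoms.*

*Proof.* Fix the node and its key, and put $w=w_h$ and $v=\lceil\sqrt w\rceil$. From $\ell^3$ such coordinates we can select a pairwise far set $J$ with $|J|\ge\ell^2/3$. Call an atom *remote* if at least $v$ of its vertices are not key vertices. All edges counted below have a non-key endpoint, so they are independent fair coins.

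*Case 1: at least half of the coordinates in $J$ carry no remote stuck atom.* Keep only these $j\ge\ell^2/6$ coordinates. At each of them, say $i$, choose a non-key vertex $z_i$ of a stuck atom. For $i<u$, the vertex $z_i$ is adjacent to all vertices of some atom of $X$ at $u$. That atom is loose, or it has at least $w-v$ key vertices.

Describe this configuration by the coordinates, the vertices $z_i$, the loose atoms, and $w-v$ neighbors for each pair $i<u$. Each pair has at most $\mu_0+\binom wv=2^{o(w)}$ options. The number of descriptions is therefore
$$2^{O(j\mu_0w\ell)+o(j^2w)}=2^{o(j^2w)}.$$
Each requires $(w-v)\binom j2$ distinct edges.

*Case 2: at least half of them carry a remote stuck atom.* Start a set $Q$ with one such atom from each of these coordinates, and mark $v$ non-key vertices in each. Let $U$ consist of the vertices of all key atoms at $J$, all loose atoms at $J$, and all atoms of $Q$. While some stuck atom at $J$ has $v$ vertices outside $U$, mark those vertices, add the atom to $Q$, and update $U$.

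At the end, let $j=|Q|$. Then $|J|/2\le j\le b$ and $|U|\le(2\mu_0+3)wj$, and the $j$ marked sets are disjoint. Every atom of $X$ at $J$ has at least $w/2$ vertices in $U$. Since the atoms of $Q$ are stuck, each marked set is completely joined to $y=\lceil\ell^2w/7\rceil$ vertices of $U$. This requires at least $jvy/2$ distinct edges. The number of choices for $U$, the marked sets and their neighbor sets is
$$2^{O(j\mu_0w\ell)}\,|U|^{j(v+y)}=2^{o(jvy)},$$
because $\log|U|=O(\sigma)=o(v)$.

A union bound over the descriptions, over $j$ and over the nodes finishes both cases. □

We call the instance *good* if the conclusions of both lemmas hold.

## 5. THE OPTIMUM ON GOOD INSTANCES

Fix a good instance and an **arbitrary** goal $\theta$. Let $X$ be the set of atoms of the equalities in $\theta$. Then $\langle Y\rangle$ meets $\theta$ exactly when $Y$ meets $X$. A pass is *positive* if it misses $X$. We describe a deterministic strategy. Since OPT is defined for each instance separately, the strategy may know the keys and all other random choices.

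### 5.1 Sweeps

**Lemma 5.1** *Every irredundant family has fewer than $4\Delta$ tuples.*

*Proof.* The private equality of a member comes from a lock, from a probe prefix, or from a segment of some $\langle\alpha\rangle$. Let $Z$ be the sparse set of that lock or of the member's probe. In the first two cases, let $\beta$ be an atom of the equality in that lock or prefix. In the third, let $\beta=\alpha$. In every case the member contains $\langle Z^{\le\beta}\rangle$.

The atoms $\beta$ are distinct. Indeed, in the first two cases the member contains all of $\langle\beta\rangle$, and segments for the same atom are nested. Prefixes of a probe are also nested, so each $Z$ occurs at most once in each of the three cases.

Suppose that there are $4\Delta$ members, and sort them by $\beta$. The last $3\Delta$ give at least $\Delta$ sparse sets. By privacy, these miss the first $\Delta$ atoms. This contradicts Lemma 4.1(d). □

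The strategy *blames* sets of equalities that it knows to meet $\theta$. Let $U$ be the union of the tuples labeled positive so far. A tuple is *pending* if it contains no blamed set and is not contained in $U$. The labels of all other tuples are known.

A *sweep* over a family of tuples repeatedly asks a pending member with the most equalities outside $U$, until none is pending. After a negative answer it proceeds as follows.

- It asks the passes formed by the initial locks of the tuple's pass. If one is negative, it finds the first lock $A$ that meets $X$ and blames $\langle A\rangle$.
- Otherwise, it performs binary search along the probe prefixes and then the segments, keeping the same pass. It finds the first atom $\beta$ of the probe in $X$, or else the first equality $e$ of the segment in $\theta$. It blames $\langle\beta\rangle$ or $\{e\}$.

**Lemma 5.2** *A sweep that blames $z$ locks asks $O((\Delta+z)\ell^2)$ questions.*

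*Proof.* Consider the equalities outside $U$ that lie in pending members. This set never grows. By Lemma 5.1, fewer than $4\Delta$ pending members cover it. So each positive answer to a greedy choice removes at least a $1/(4\Delta)$ fraction of it, and there are $O(\Delta\ell^2)$ such answers.

Each negative answer costs $O(\ell^2)$ further questions and blames a new set. Distinct blamed atoms come from distinct probes, whose sparse sets miss all earlier atoms of $X$. By Lemma 4.1(d), fewer than $2\Delta$ atoms are blamed. A blamed equality is determined by its atom $\alpha\in X$, and the corresponding probe misses $X^{\le\alpha}$. The same argument bounds their number by $2\Delta$. □

For $1\le B\le s+1$, a *scan at $B$* is a sweep over all tuples with one given positive pass of $B-1$.

**Lemma 5.3** *A scan at $B$ asks $O(\Delta\ell^2)$ questions. It reveals the first $b$ atoms of $X^{\le B}$, or all of them if there are fewer. In the latter case it also reveals an element of $\theta\cap\langle\alpha\rangle$ for every loose atom $\alpha$ of $X$ at $B$.*

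*Proof.* No lock is blamed, which gives the cost. The labels show the first atom of $X^{\le B}$ in every probe. By Lemma 4.1(b) with singleton seeds, each of the first $b$ atoms appears in this way.

Now suppose that $|X^{\le B}|<b$ and that $\Gamma_u(\alpha)$ misses $X$. By Lemma 4.1(b), some probe with this seed misses $X^{\le B}$. Its tuples of type 3 show the first element of $\theta\cap\langle\alpha\rangle$. □

### 5.2 Crossing a subtree

A node is *open* if one of its locks misses $X$, and *closed* otherwise. Given a positive pass of $B-1$, or of the last node before the subtree of $B$, one question tests whether a chosen lock of $B$ misses $X$. If it does, we obtain a positive pass of $B$.

Scanning every node would cost more than $s^2$ questions. The next lemma needs few scans, because what a scan reveals helps to predict the atoms of later nodes.

**Lemma 5.4** *Given a positive pass of the last node before the subtree of $B'$ (node 0 if there is none), $O(\Delta\ell^6\mu_0)$ questions suffice to find a lock of $B'$ that misses $X$ or to establish that $B'$ is closed.*

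*Proof.* Let $h'$ be the height of $B'$. Maintain a set $W\subseteq X^{\le B'}$, initially empty. For each coordinate $u$ of $B'$, maintain a list $L_u$ that initially contains only the key value. Every value added later will be known to occur in $X$. Call $u$ *full* once $\mu_{h'}$ values have been added.

We stop as soon as $|W|\ge\sigma\varphi_{h'}b$ or at least $\sigma\varphi_{h'}m$ coordinates are full. By Lemma 4.1(c), fewer than $\Delta$ locks of $B'$ can then miss $X$, and we test them all. In particular, if a scan returns $b$ atoms, we add them to $W$ and stop.

Until then, visit the subtree in post-order, arriving at each node $B$ with a positive pass of $B-1$. On reaching $B'$, scan it. Either we stop, or we learn $X^{\le B'}$ and hence the status of every lock of $B'$.

At a node $B\ne B'$, of height $h<h'$, make an *attempt*. First exclude the coordinates that depend on a full coordinate. By (1), there are at most $2^c\sigma\varphi_{h'}m\le\varphi_hm/2$ of them. At each other coordinate, call an atom *predicted* if it can be decoded from values in the lists. The key atom is predicted. By (1), each coordinate has at most $\varphi_h\mu_h$ predicted atoms.

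Now repeat the following. Use Lemma 4.1(a) to choose a lock that uses no excluded coordinate, whose dense part misses the predicted atoms, and whose sparse set $Z$ misses $W$. Test it. If it misses $X$, go to the next node. Otherwise test $Z^{\le B}$ with a tuple of type 2.

- If $Z^{\le B}$ meets $X$, binary search finds a new atom for $W$.
- If it does not, one of the lock's $q$ coordinates carries an unpredicted atom of $X$. Exclude all $q$ of them.

End the attempt when the second outcome has occurred $\ell^3$ times. Since $q\ell^3\le\varphi_hm/2$, Lemma 4.1(a) applies throughout. At this point $\ell^3$ distinct coordinates carry unpredicted atoms of $X$.

Scan $B$, and suppose that we do not stop. Then one of these coordinates carries a *loose* unpredicted atom. Otherwise each would have at most $\mu_0$ loose atoms and a stuck non-key atom, contradicting Lemma 4.2.

By Lemma 5.3 we obtain an equality of $\theta$ with this atom. The atom is decoded from that equality's values at non-full coordinates of $B'$. Since it is unpredicted, one of these values is missing from its list. Add that value and begin a new attempt at $B$.

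There are at most $m\mu_0$ additions to the lists. Hence there are at most $m\mu_0+1$ scans and at most $s+m\mu_0$ attempts. Finding atoms for $W$ costs $O(b\ell^2)$ questions in total, and the rest of each attempt costs $O(\ell^3)$. The scans dominate. □

We can now bound the optimum.

**Theorem 5.5** *Every good instance has $\mathrm{OPT}\le s\ell^{15}$.*

*Proof.* Apply Lemma 5.4 to the root. If it is open, set $B^\circ=s+1$. Otherwise apply the lemma to its children from left to right, descend into the first closed child, and continue in the same way. We reach a closed node $B^\circ$ with no closed child. In both cases we hold a positive pass of $B^\circ-1$, after at most $c\ell+1$ applications.

If $B^\circ\le s$, blame all locks of $B^\circ$ and of its ancestors, which are closed. Scan $B^\circ$, and blame $\langle\beta\rangle$ for each $\beta$ in the set $X_1$ of at most $b$ atoms returned by Lemma 5.3. Then sweep all tuples. This determines every label.

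It remains to count the locks blamed in this sweep. A pass of a node $B\ge B^\circ$ contains a lock of $B^\circ$ or of an ancestor, so it occurs in no pending tuple. A newly blamed lock therefore belongs to a node $B<B^\circ$. It meets $X^{\le B}$ but misses $X_1$. Hence $X_1$ consists of $b$ atoms in nodes up to $B$, and the lock's sparse set misses them. By Lemma 4.1(c), there are fewer than $\Delta$ such locks.

The total cost is $O(\Delta\ell^7\mu_0)=O(s\ell^{14}\mu_0)$, which is at most $s\ell^{15}$. □

## 6. INTRACTABILITY OF SUBQUADRATIC INFERENCE

We first show that a key stays hidden even when all earlier keys are known. An *$\eta$-predictor* is a randomized $n^{o(\log n)}$-time algorithm. It receives a coordinate $(B,i)$, all masked graphs, and the keys of the nodes before $B$. It outputs at most an $\eta$ fraction of the values of $(B,i)$.

**Lemma 6.1** *Assume Hypothesis 2.2, and let $\mathcal A_j$ be an $\eta_j$-predictor for $j=1,2$. For infinitely many $\ell$, and for all $j$, $B$ and $i$, the output of $\mathcal A_j$ contains $x^B_i$ with probability at most $\eta_j+\kappa$.*

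*Proof.* Suppose that for every large $\ell$ some $j,B,i$ violate the bound. Along the path from the root down to $B$, replace the graphs $G_{B'}$ one at a time by graphs with nothing planted. After $G_{B'}$ is replaced, $H_{B'}$ is uniform and independent of all keys. In the final experiment, $x^B_i$ is thus independent of the predictor's input, and the success probability is at most $\eta_j$. So some replacement changes the success probability by at least $\kappa/(c+1)$.

We turn each replacement into a test for partite planted clique. Let the input parts have size $n_0$, and take $\ell=4\lceil\log_2n_0\rceil$.

*Replacement at a proper ancestor $B'$.* Inject one input part uniformly into each part of $G_{B'}$. Fill in the other edges at random and discard edges inside coordinates. This produces exactly the planted or the unplanted version of $G_{B'}$. We can generate the rest of the experiment without knowing $x^{B'}$. The predictor does not receive this key, and the masked graph of the parent, if there is one, is already uniform. Accept if the predictor succeeds.

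*Replacement at $B$.* Here the test must know $x^B_i$. Choose this value and all edges at its $w=w_h$ vertices uniformly. In each part outside coordinate $i$, inject an input part uniformly into the common neighborhood of these vertices. Then continue as before. Each neighborhood has binomial size with mean $n2^{-w}=n^{1-o(1)}$, so all are large enough except with probability $n^{-\Omega(1)}$.

Apart from this event, a null input gives the unplanted experiment. A planted input gives a key whose vertex in each such part is uniform in the common neighborhood. The true planted experiment has the same conditional distribution. It differs only in weighting the edge pattern from $x^B_i$ to each part by the size of the neighborhood divided by its mean. This costs at most $\sqrt{2^w/n}$ in total variation per part, and $n^{-\Omega(1)}$ overall.

We now have $\ell^{O(1)}$ tests, each reading $\ell^{O(1)}$ parts, and one of them has advantage at least $\kappa/(c+2)$. An input with $\lceil n_0^\delta\rceil$ parts contains $\kappa^{-3}=n^{o(1)}$ disjoint groups of that many parts. These groups are independent samples. Estimate every test's acceptance probability on them and on as many fresh null samples. Report "planted" if some pair of estimates differs by more than $\kappa/(2c+4)$. By Chebyshev's inequality, the error is $\ell^{O(1)}\kappa=o(1)$. This contradicts Hypothesis 2.2. □

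**Lemma 6.2** *Assume Hypothesis 2.2 and fix an efficient randomized strategy. For infinitely many $\ell$, the probability that it succeeds on $\theta^*$ within $s^2/1000$ questions is at most $1/10$. The probability is over the construction and the strategy's coins.*

*Proof.* Clock the strategy so that it runs in polynomial time on all sequences of answers. When it returns a predicate, let it ask one more question: a pass of the root that this predicate selects, if there is one. On a good instance, Lemma 4.1(a) gives a root lock that misses all key atoms. So the extra question of a successful run is a positive pass of the root.

We simulate a user in phases $g=1,\dots,s$, fixing for each tuple a description as in Section 4.3. Let $p=\lfloor s/100\rfloor$. In phase $g$:

- A question whose pass belongs to a node $B\ge g$ is answered "negative". It is *lucky* if its lock at $B$ contains no key atom.
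- Every other question is answered truthfully. It is a *hit* if its probe prefix contains a key atom of node $g$.

The phase ends after a hit or after $p$ questions. The simulation stops when phase $s$ ends. If no question is lucky, all answers are truthful.

A question of the second kind involves only atoms in nodes up to $g$. By (∗), its answer is determined by the keys before $g$ unless it is a hit. Given the masked graphs and these keys, we can thus build the instance, run all earlier phases, and run phase $g$ as if no hit occurred. This produces a list of at most $p$ tuples that includes all actual questions of phase $g$.

We obtain two predictors. Both output $\varnothing$ if Lemma 4.1(e) fails.

- On $(g,i)$, the first outputs the values at $(g,i)$ that lie in probes of the list for phase $g$. Here $\eta_1=3p\rho$.
- On $(B,i)$, the second considers the locks of $B$ with guard $i$ that occur in the lists for phases up to $B$. It outputs the values at the guard that some such lock omits. Here $\eta_2=2ps\kappa$.

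Take $\ell$ as in Lemma 6.1, and disregard the event, of probability $o(1)$, that the instance is not good. The second predictor shows that a lucky question occurs with probability at most $sm(2ps\kappa+\kappa)=o(1)$. The first shows that each phase has a hit with probability at most $m(3p\rho+\kappa)\le0.03+o(1)$.

Consider a run that succeeds within $s^2/1000$ questions and has no lucky question. Its extra question would be lucky in any phase, so all $s$ phases must end before it. At most $s/9$ phases can last $p$ questions. At least $8s/9$ phases therefore have a hit. By Markov's inequality, this has probability at most $0.04$. □

Combining the two bounds gives our main result.

**Theorem 6.3** *Assume Hypothesis 2.2, and let $0<\varepsilon\le1$ and $C\ge0$. For every efficient randomized strategy there are arbitrarily large instances, each with a goal $\theta$, on which the strategy has probability at most $1/3$ of succeeding within*
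$$\max\{\mathrm{OPT}^{2-\varepsilon},\ \mathrm{OPT}\cdot|\theta|^{1-\varepsilon}\}\cdot(\log N)^C$$
*questions.*

*Proof.* Choose $c>(30+2C)/\varepsilon$. Instances are good with probability $1-o(1)$. By Lemma 6.2, for infinitely many $\ell$ there is a good instance on which the strategy succeeds for $\theta^*$ within $s^2/1000$ questions with probability at most $1/3$.

On this instance $\mathrm{OPT}\le s\ell^{15}$ by Theorem 5.5. Also $|\theta^*|\le s\ell^4$ and $\log N\le\ell^2$. The displayed quantity is therefore at most $s^{2-\varepsilon}\ell^{30+2C}$. This is $o(s^2)$ because $s\ge\ell^c$. □

## 7. CONCLUSIONS AND FUTURE WORK

An efficient strategy can always infer an equijoin with the square of the optimal number of questions, up to a logarithmic factor. Under Hypothesis 2.2, no smaller exponent is possible. The lower bound covers the local strategies of [3], every fixed depth of lookahead, and any other polynomial-time rule. Since the proofs use only the set system of violated equalities, both results also hold for conjunctions of arbitrary predicates over an explicit pool of examples.

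In our hard instances, OPT is an arbitrarily large fixed power of $\log N$. Theorem 6.3 therefore does not exclude an efficient strategy within a factor $N^{o(1)}$ of optimal. Whether one exists is open, as is whether the lower bound follows from ordinary planted clique or from a worst-case assumption.
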